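# Matching Order Bounds for Delay-Independently Stable Cooperative $\mathcal H_\infty$-Estimators on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative estimators of Wu, Ugrinovskii and Allgöwer, each node reproduces only some coordinates of the plant, and the gains are obtained from coupled LMIs. This paper determines how many coordinates are needed on an arbitrary graph of bounded degree. The answer is an isoperimetric quantity $\varphi(h)$ of the graph. For every $h\in(0,1]$ there is a stable, observable plant, with bounds independent of the network size, for which stability under all delays of the scalar channels requires local order $\Omega(\varphi(h))$. This holds for all gains and communication graphs, and it applies to every solution of the LMIs. Conversely, consider uniformly detectable plants with bounded-range couplings and sensors that read local coordinates. If the communication graph may be chosen, the LMIs are feasible with local order $O(\varphi(h))$, where $h$ depends only on the plant and degree bounds. For this class, the worst-case order is bounded exactly on graph families with property A, and it is linear in the network size on expanders.

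## I. Introduction

Distributed observers usually keep a copy of the whole plant state at every node [2], and classical order reduction removes only the locally measured directions [3]. For large interconnected systems, Wu, Ugrinovskii and Allgöwer [1] proposed to keep only a *partial state* at each node. Partial states may overlap, and missing coordinates are received from other nodes. Their main theorem gives coupled LMIs that guarantee convergence and $\mathcal H_\infty$-performance.

The purpose of that design is a local order that does not grow with the number $N$ of subsystems. However, the LMIs are only sufficient conditions, and [1] does not say when small partial states make them feasible. Overlap is a classical remedy for conservative decompositions [4]. It also underlies cover-based observers [5], and related locality results for optimal control hold on graphs of subexponential growth [6]. The conservatism of structured certificates has been studied for block-diagonal Lyapunov matrices [7] and for certificates with limited model information [8]. We know of no earlier lower bound that holds over all choices of overlapping partial states, and of no general feasibility theorem for the LMIs of [1].

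In this paper we prove both, in terms of the same graph quantity. The LMIs assign one multiplier to each transmitted scalar, so they imply stability under arbitrary constant delays of these scalars. Theorem 1 bounds from below the order of every estimator of the form in [1] that has this property. It therefore also limits every refinement of the LMIs that keeps one multiplier per scalar channel. Theorem 2 shows that the original LMIs attain a bound of the same form, for uniformly detectable plants with coordinate sensors and a freely chosen communication graph. The two bounds match in the sense of Corollary 1.

The case of bounded order corresponds to Yu's property A from coarse geometry [9]–[11]. The present bounds are quantitative and cover every growth rate between $1$ and $N$.

Section II fixes the system class and recalls the estimators. Section III proves the two bounds. Section IV gives a nearest-neighbor example, and Section V concludes.

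## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathrm i$ is the imaginary unit. We write $X[U,V]$ for a submatrix and $e_\lambda$ for the unit vector of coordinate $\lambda$.

### A. Interconnection graphs

The subsystems are the $N$ vertices of an undirected graph $\Gamma$ with degrees at most $\Delta$. The integer $\Delta\ge2$ is fixed, and all constants may depend on it. A block matrix has *range* $\rho$ if its $(k,j)$ block vanishes whenever $k$ and $j$ are at distance greater than $\rho$.

For $0<h\le1$, let $\varphi_\Gamma(h)$ be the least integer $\varphi$ with the following property:

> Every nonempty induced subgraph $H$ of $\Gamma$ contains a nonempty set $U$ of at most $\varphi$ vertices that is joined to the rest of $H$ by fewer than $h|U|$ edges.

Taking $U=H$ shows that $1\le\varphi_\Gamma(h)\le N$.

### B. System model

We consider
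$$\dot x=Ax+Bv,\qquad y_k=C_kx+\eta_k,\qquad k=1,\dots,N. \tag{1}$$
Here $x$ stacks the subsystem states $x_k\in\mathbb R^{n_k}$, while $B$ and $C$ stack the blocks $B_k$ and $C_k$. For $\kappa\ge1$, the class $\mathcal P(\Gamma,\kappa)$ consists of the plants that satisfy the following assumptions.

**Assumption 1:** $A$ has range $\kappa$, and $n_k,\|A\|,\|B_k\|\le\kappa$.

**Assumption 2:** $C_kx$ is a possibly empty list of distinct coordinates of $x_k$.

**Assumption 3:** There is a matrix $L$ with $\|L\|\le\kappa$ and $\|e^{(A-LC)t}\|\le\kappa e^{-t/\kappa}$ for $t\ge0$.

The gain $L$ may be dense, and no subsystem needs to be detectable on its own.

### C. Cooperative estimators

We recall the construction of [1]. Node $k$ holds a set $I^{(k)}$ of $\sigma_k\ge0$ coordinates, including all those that enter $y_k$. Each coordinate $\lambda$ has an *owner* $\zeta(\lambda)$, which holds it. Let $I_c^{(k)}$ be the set of $\lambda\notin I^{(k)}$ for which the column $a^{(k)}_\lambda=A[I^{(k)},\lambda]$ is nonzero.

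Node $k$ *listens* to a set $\mathcal N_k$ of other nodes. This set must contain the owners of the coordinates in $I_c^{(k)}$. Otherwise the communication graph is a design variable, as in [1, Remark 2].

Let $A^{(k)},B^{(k)},C^{(k)}$ be the restrictions of $A,B,C_k$ to $I^{(k)}$. The estimator is
$$\begin{aligned}\dot{\hat x}^{(k)}={}&A^{(k)}\hat x^{(k)}+L^{(k)}(y_k-C^{(k)}\hat x^{(k)})+\sum_{\lambda\in I_c^{(k)}}a^{(k)}_\lambda\hat x_\lambda^{(\zeta(\lambda))}\\&+K^{(k)}\sum_{j\in\mathcal N_k}\ \sum_{\lambda\in I^{(k)}\cap I^{(j)}}e_\lambda(\hat x^{(j)}_\lambda-\hat x^{(k)}_\lambda).\end{aligned}\tag{2}$$
Its *local order* is $\max_k\sigma_k$. Each scalar received in the first sum is a *coupling channel*, and each scalar received in the double sum is a *fusion channel*.

Let $q(k,\lambda)$ be the out-degree of $\hat x_\lambda^{(k)}$ in the extended graph of [1]. It counts each outgoing fusion channel once. It counts each outgoing coupling channel once per coordinate of the receiver that the channel drives.

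The design variables are $P^{(k)}>0$, $F^{(k)}=P^{(k)}K^{(k)}$, $G^{(k)}=P^{(k)}L^{(k)}$, a weight $W^{(k)}\ge0$, and scalars $\alpha,\pi_k,\gamma,\omega>0$. We call $m_{k,\lambda}=\pi_kP^{(k)}_{\lambda\lambda}$ the *multiplier* of $\hat x^{(k)}_\lambda$. Omitting the superscript $(k)$, put
$$\begin{aligned}\Xi_k={}&PA+A^\top P+\alpha P+W+\operatorname{diag}_\lambda\big(q(k,\lambda)m_{k,\lambda}\big)+\sum_{\lambda\in I_c}\frac{Pa_\lambda a_\lambda^\top P}{m_{\zeta(\lambda),\lambda}}\\&+\sum_{j\in\mathcal N_k}\ \sum_{\lambda\in I\cap I^{(j)}}\Big(\frac{Fe_\lambda e_\lambda^\top F^\top}{m_{j,\lambda}}-Fe_\lambda e_\lambda^\top-e_\lambda e_\lambda^\top F^\top\Big).\end{aligned}$$
After a Schur complement, the LMIs of [1, Theorem 1] read
$$\Xi_k-GC-(GC)^\top+\gamma^{-2}GG^\top+\omega^{-2}PBB^\top P<0,\qquad k=1,\dots,N.\tag{3}$$
The diagonal multiplier blocks are printed in [1] with a positive sign, which cannot occur in a negative definite matrix. We use the negative sign, as the proof there does.

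By that theorem, (3) implies that the errors $\epsilon^{(k)}=x^{(k)}-\hat x^{(k)}$ decay exponentially in the absence of disturbances. With zero initial estimates, it also gives
$$\sum_k\int_0^\infty\!\epsilon^{(k)\top}W^{(k)}\epsilon^{(k)}dt\le\sum_k\int_0^\infty\!\big(\omega^2\|v\|^2+\gamma^2\|\eta_k\|^2\big)dt+\sum_kx_0^{(k)\top}P^{(k)}x_0^{(k)}.$$

## III. The Order Problem and Its Solution

Let every channel in (2) deliver its scalar after its own constant delay. We call (2) *delay-independently stable* if, for every choice of these delays, all solutions with $y\equiv0$ tend to zero.

**Problem 1:** Determine the local order that is needed, in the worst case over $\mathcal P(\Gamma,\kappa)$, for (i) feasibility of (3), and (ii) delay-independent stability.

### A. Channel delays

The first lemma is an instance of the familiar link between small-gain conditions and delay-independent stability [12].

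**Lemma 1:** If (3) holds, then (2) is delay-independently stable.

*Proof:* The delayed system is of retarded type. It therefore suffices to exclude nonzero solutions $\hat x^{(k)}=e^{st}u^k$ with $\operatorname{Re}s\ge0$. Put $V_k=u^{k*}P^{(k)}u^k$, multiply the equation of node $k$ by $2u^{k*}P^{(k)}$, and take real parts. On each channel, use $|e^{-s\tau}|\le1$ and $2|ab|\le|a|^2/m+m|b|^2$, with $m$ the sender's multiplier. Then (3) gives
$$2\operatorname{Re}(s)V_k\le-\alpha V_k-\sum_\lambda q(k,\lambda)m_{k,\lambda}|u^k_\lambda|^2+\sum_{\text{channels }(j,\lambda)\text{ into }k}m_{j,\lambda}|u^j_\lambda|^2.$$
The scalar $(j,\lambda)$ is sent on at most $q(j,\lambda)$ channels. Summing over $k$ yields $0\le-\alpha\sum_kV_k$, a contradiction. ∎

For the lower bound we use complex-linear plants. The real and imaginary parts of the complex states $x_l$ serve as the coordinates.

**Lemma 2:** Suppose there are nonzero complex vectors $u^1,\dots,u^N$ such that:

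1. for every $l$, the modulus $|u^k_l|$ does not depend on $k$;
2. $(Au^k)_l=\mathrm iu^k_l$ whenever node $k$ holds the real or imaginary part of $x_l$;
3. $C_ku^k=0$.

Then, for all gains, owners and communication graphs, there are delays in $[0,2\pi)$ for which (2) with $y\equiv0$ has a nonzero periodic solution.

*Proof:* Let $\hat x^{(k)}(t)$ be the restriction of $e^{\mathrm it}u^k$ to $I^{(k)}$. On a channel from $j$ to $k$ that carries a part of $x_l$, choose the delay $\tau$ so that $e^{-\mathrm i\tau}u^j_l=u^k_l$. Node $k$ then receives exactly the entries of $e^{\mathrm it}u^k$. Its fusion term and its innovation vanish, and what remains of (2) is condition 2. The solution is nonzero because every coordinate has an owner. ∎

We apply Lemma 2 to plants of the form
$$\dot p=(\mathrm iI+M)p,\qquad\dot z=(\mathrm i-1)z+Mp,\qquad y=z,\tag{4}$$
where $M$ is real and $M+M^\top\le-I$. The disturbances play no role and are omitted.

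The transition matrix of (4) has norm at most $(2+2\|M\|)e^{-t/2}$. The plant is observable, because $z\equiv0$ forces $Mp=0$ and $M$ is invertible. With $u^k=(p^k,0)$, Lemma 2 applies as soon as the following holds:

> **(∗)** For every $k$ there is a vector $p^k$, with all entries of modulus one, such that $(Mp^k)_l=0$ whenever node $k$ holds a part of $p_l$ or of $z_l$.

### B. Lower bound on the order

We need a well-conditioned matrix $M$ of bounded range such that any set of up to $\Omega(\varphi)$ of its rows annihilates some vector with entries of modulus one. We obtain it by placing a fixed linear constraint on the walks through each vertex. Such combinations of an expanding graph with a constant-size gadget are known from Euclidean sections [13] and lossless expanders [14].

The gadget comes from Kashin's theorem [15]: there is an absolute constant $\theta>0$ such that, for every $d$, some orthogonal $O\in\mathbb R^{d\times d}$ satisfies
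$$\|\xi\|_1+\|O^\top\xi\|_1\ge\theta\sqrt d\,\|\xi\|\qquad\text{for all }\xi\in\mathbb R^d.$$
Put $\delta=\theta^2/20$ and $\mathcal S=\{(\xi,\tfrac12O\xi):\xi\in\mathbb R^d\}$.

**Lemma 3:** Any values in $[-1,1]$, prescribed on a set $Z$ of at most $\delta d$ of the $2d$ positions, extend to a vector in $\mathcal S\cap[-1,1]^{2d}$.

*Proof:* Every $g\in\mathcal S^\perp$ has the form $(-\frac12O^\top\xi,\xi)$. Hence
$$\|g_Z\|_1\le\sqrt{\delta d}\,\tfrac{\sqrt5}2\|\xi\|=\tfrac14\theta\sqrt d\,\|\xi\|\le\tfrac12\|g\|_1,$$
so $\|g_Z\|_1\le\|g_{Z^c}\|_1$. Suppose the box of admissible extensions missed $\mathcal S$. By separation, some $g\in\mathcal S^\perp$ would be strictly positive on the box. But its minimum there is at most $\|g_Z\|_1-\|g_{Z^c}\|_1\le0$. ∎

**Theorem 1:** For every $h\in(0,1]$ there is a $\kappa$ with the following property. For every $\Gamma$, the class $\mathcal P(\Gamma,\kappa)$ contains a stable, observable plant for which every delay-independently stable estimator (2) satisfies
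$$\max_k\sigma_k\ \ge\ \varphi_\Gamma(h)/\kappa .$$
In particular, the LMIs (3) are infeasible below this order.

*Proof:* Let $\varrho=1-h^2/(4\Delta^2)$, and choose an integer $r\ge1$ with $12\varrho^r\le\delta$. Put $d=(2\Delta)^{3r}$, $\kappa=8d$ and $\varphi=\varphi_\Gamma(h)$.

If $\varphi=1$, take the plant $\dot x=-x$, $y=x$. Otherwise there is a nonempty induced subgraph $H$ in which every set $U$ with $|U|<\varphi$ has at least $h|U|$ outgoing edges.

*Step 1: Walks rarely return to small sets.* Give each vertex of $H$ exactly $2\Delta$ outgoing arcs: one to each neighbor in $H$, and loops for the rest. The transition matrix is $T=I-\mathcal L/(2\Delta)\ge0$, where $\mathcal L$ is the Laplacian of $H$.

Let $f$ be supported on fewer than $\varphi$ vertices. Integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives
$$h\|f\|^2\le\sum_{\text{edges }jl}|f_j^2-f_l^2|\le(f^\top\mathcal Lf)^{1/2}(2\Delta)^{1/2}\|f\|.$$
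Thus $\|T[V,V]\|\le\varrho$ whenever $|V|<\varphi$.

Call $U$ *small* if $d|U|<\varphi$. Fewer than $\varphi$ vertices lie within distance $3r$ of a small set. Therefore
$$\mathbf 1_U^\top T^\ell\mathbf 1_U\le\varrho^r|U|\qquad\text{for small }U\text{ and }r\le\ell\le3r.\tag{5}$$

Let $\Omega$ be the set of walks with $3r$ arcs. For $w\in\Omega$, let $w_0,w_1,w_2,w_3$ be its vertices after $0,r,2r,3r$ steps. We call $(w,t)$ a *port* at the vertex $w_t$. Each set $\Omega_t(j)=\{w:w_t=j\}$ has exactly $d$ elements, and we fix an ordering of it.

A port $(w,t)$ at a vertex of $U$ is *shared* if $w_{t'}\in U$ for some $t'\ne t$. The number of walks with $w_t,w_{t'}\in U$ is $d\,\mathbf 1_U^\top T^{r|t-t'|}\mathbf 1_U$. By (5), a small set has at most $12d\varrho^r|U|$ shared ports. Hence every nonempty small set contains a vertex with at most $\delta d$ shared ports.

*Step 2: Local solutions.* For $a,b\in\mathbb R^\Omega$, consider at each vertex $j$ the equations
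$$a|_{\Omega_1(j)}=\tfrac12O\,a|_{\Omega_0(j)},\qquad b|_{\Omega_3(j)}=\tfrac12O\,b|_{\Omega_2(j)}.\tag{6}$$
We claim that, for every small $U$, these equations can be solved at all $j\in U$ with
$$a_w^2+b_w^2=1\qquad\text{for every }w\in\Omega.\tag{7}$$

The claim is clear for empty $U$. Otherwise, choose $j\in U$ with at most $\delta d$ shared ports, and take a solution for $U\setminus\{j\}$ by induction. The unshared ports at $j$ belong to distinct walks, and these walks have no other port in $U$.

Apply Lemma 3 to each of the two equations at $j$, keeping the values at the shared ports. For each walk with an unshared port at $j$, this resets one of $a_w,b_w$ to a number in $[-1,1]$. Reset the other one to restore (7).

The variable $a_w$ occurs only in the equations at $w_0$ and $w_1$, and $b_w$ only in those at $w_2$ and $w_3$. So the first reset affects no vertex of $U\setminus\{j\}$, and the second affects no vertex of $U$. This proves the claim.

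*Step 3: The plant.* For each $t$, the sets $\Omega_t(j)$ partition $\Omega$. The equations (6) at all vertices therefore read $a=\frac12O_aa$ and $b=\frac12O_bb$, with orthogonal matrices $O_a$ and $O_b$. Define
$$M=\frac14\begin{bmatrix}I&I\\I&-I\end{bmatrix}\begin{bmatrix}O_a&0\\0&O_b\end{bmatrix}\begin{bmatrix}I&I\\I&-I\end{bmatrix}-I,$$
with rows and columns indexed by $(w,\pm)$. Since $\|M+I\|=\frac12$, we have $M+M^\top\le-I$ and $\|M\|\le\frac32$.

Use this $M$ in (4), and assign $p_{w,\pm}$ and $z_{w,\pm}$ to subsystem $w_0$. The subsystems in $H$ then have real dimension $8d$, and the range is at most $5r$. Give each vertex outside $H$ one decoupled, measured complex state with $\dot x=-x$. These states are set to zero in Lemma 2. The resulting plant is stable and observable, and it belongs to $\mathcal P(\Gamma,\kappa)$ with $L=0$.

*Step 4: Conclusion.* Suppose that $\sigma_k<\varphi/\kappa$ for all $k$. Let $U_k$ consist of the vertices $w_1,w_3$ of all walks $w$ for which node $k$ holds a part of $p_{w,\pm}$ or $z_{w,\pm}$. Then $|U_k|\le2\sigma_k$, so $U_k$ is small.

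Take $a,b$ from Step 2 for $U_k$, and put $p^k=(a+\mathrm ib,\ a-\mathrm ib)$. By (7), all entries of $p^k$ have modulus one. Moreover,
$$(Mp^k)_{w,\pm}=(\tfrac12O_aa-a)_w\pm\mathrm i(\tfrac12O_bb-b)_w,$$
which vanishes when $w_1,w_3\in U_k$. Thus (∗) holds, and Lemma 2 rules out delay-independent stability. The assertion about (3) follows from Lemma 1. ∎

**Remark 1:** Long delays are not essential. Replacing $\mathrm i$ by $\mathrm i\omega_0$ in (4) makes delays below $2\pi/\omega_0$ sufficient, with $\kappa$ now also depending on $\omega_0$.

**Remark 2:** The plants of Theorem 1 are stable. With perfect links, the choice $x^{(k)}=x_k$ with zero gains is therefore a convergent estimator of order at most $\kappa$. The growth in order is the price of delay independence, which (3) imposes even when the links are perfect.

### C. Choice of the partial states

The upper bound requires partitions that rarely cut any given edge. The first part of the next proof follows Romero, Wrochna and Živný [16]. The second part uses exponential clocks [17] to keep the number of partitions linear in $\varphi$.

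**Lemma 4:** For every $\varepsilon\in(0,1)$ there is an $h\in(0,1]$ with the following property. For every $\Gamma$ and every integer $J\ge(\Delta+3)\varphi$, where $\varphi=\varphi_\Gamma(h)$, there are $J$ partitions of the vertices into parts of size at most $\varphi$ such that each edge is cut by at most $\varepsilon J$ of them.

*Proof:* Choose an integer $t$ with $(12/t)^\varepsilon\le\frac14$, and put $\beta=t\Delta$ and $h=\beta^{-t}/t$. Consider any nonnegative edge weights with sum one. Let $g(j)$ be the total weight at vertex $j$, so that $\sum_jg(j)=2$. We cut edges in three stages, each of total weight at most $2/t$.

1. Isolate every vertex $j$ with $g(j)=0$ or with a neighbor $l$ such that $g(l)>\beta g(j)$. This costs at most $2\Delta/\beta=2/t$.
2. On the remaining graph, the level $\lfloor\log_\beta g\rfloor$ changes by at most one along each edge. Isolate the vertices in the lightest residue class of levels modulo $t$.
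3. On each remaining component $K$, the function $g$ varies by a factor of at most $\beta^t$. Repeatedly split off the sets given by the definition of $\varphi$. This cuts at most $h|K|$ edges, of total weight at most $h\beta^t\sum_{j\in K}g(j)=\frac1t\sum_{j\in K}g(j)$.

Splitting the parts into their components cuts no further edge. By the minimax theorem, there is thus a random partition into connected parts of size at most $\varphi$ that cuts each edge with probability at most $6/t$.

Give each set $U$ an independent exponential clock whose rate is the probability that $U$ is a part. Let every vertex join the earliest set that contains it. The sets containing a given vertex have total rate one. The sets containing exactly one end of a given edge have total rate at most $12/t$. Hence the new partition cuts each edge with probability at most $12/t$.

Repeat this $J$ times independently. A given edge is cut more than $\varepsilon J$ times with probability at most $2^J(12/t)^{\varepsilon J}\le2^{-J}$. This event shares clocks only with the events of edges at distance less than $\varphi$. There are at most $2(\Delta+1)^\varphi$ such edges, including the edge itself. Since $2e(\Delta+1)^\varphi2^{-J}\le1$, the Lovász local lemma gives an outcome in which none of these events occurs. ∎

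### D. Design of the gains

We first need a Lyapunov matrix of bounded range. Approximation of Riccati solutions by polynomials in the data is known [18]. A proof of the uniform version is included for completeness.

**Lemma 5:** There are $c\ge1$ and an integer $\rho\ge\kappa$, depending only on $\kappa$, such that every plant in $\mathcal P(\Gamma,\kappa)$ admits a symmetric $X$ of range $\rho$ with
$$I\le X\le cI,\qquad XA+A^\top X\le-4I+cC^\top C.\tag{8}$$

*Proof:* Let $\dot Y=AY+YA^\top-YC^\top CY+I$ with $Y(0)=0$. Comparing the Kalman filter with the gain of Assumption 3 bounds $Y(t)\ge0$ uniformly. Hence $\|Y(t)\|,\|\dot Y(t)\|\le c_0$, where $c_0$ depends only on $\kappa$.

Let $\Psi$ be the transition matrix of $A-YC^\top C$. For $t\le t_1$,
$$\dot Y(t_1)=\Psi(t_1,t)\dot Y(t)\Psi(t_1,t)^\top,\qquad Y(t_1)\ge\int_0^{t_1}\Psi(t_1,t)\Psi(t_1,t)^\top dt.$$
Integrating the first identity over $t$ gives $t_1\dot Y(t_1)\le c_0^2I$. For $t_1=2c_0^2$, the matrix $Y=Y(t_1)$ therefore satisfies
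$$AY+YA^\top-YC^\top CY\le-\tfrac12I.$$
Testing this inequality on the eigenvectors of $Y$ shows that $Y\ge I/(6\kappa)$. Consequently, $X_0=Y^{-1}$ satisfies
$$I/c_0\le X_0\le6\kappa I,\qquad X_0A+A^\top X_0\le C^\top C-I/(2c_0^2).$$

Euler's method for $Y$, followed by a truncated Neumann series for the inverse, approximates $X_0$ by symmetric polynomials in $A$, $A^\top$ and the diagonal matrix $C^\top C$. The error estimates hold in the spectral norm, so the degree depends only on $\kappa$ and the accuracy. A sufficiently accurate approximation, multiplied by a constant, satisfies (8). ∎

**Theorem 2:** For every $\kappa$ there are $h\in(0,1]$ and $\bar c$ with the following property. Let $\Gamma$ have $N\ge\bar c$ vertices, and put $\varphi=\varphi_\Gamma(h)$. For every plant in $\mathcal P(\Gamma,\kappa)$, one can choose partial states, owners and a communication graph with
$$\sigma_k\le\bar c\,\varphi,\qquad|\mathcal N_k|\le\bar c\,\varphi,$$
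such that the LMIs (3) are feasible with $W^{(k)}=I$, $\alpha\ge1/\bar c$ and $\gamma,\omega,\|P^{(k)}\|\le\bar c\,\varphi^2$.

*Proof:* Take $X,c,\rho$ from Lemma 5. The number $D=\kappa(\Delta+1)^{\rho+1}$ bounds the numbers of vertices, edges and coordinates within distance $\rho$ of any vertex. Put
$$\mu=3c^2\kappa^2,\qquad c_1=2c\kappa\mu+\mu+1+c^2\kappa^2\mu,\qquad\varepsilon=\frac1{20c\mu D^2}.$$
Let $J_0\ge\Delta+3$ be an integer with $J_0\ge2c(c_1+35D^2\mu+2)$. Take $h$ from Lemma 4, and assume $N\ge3J_0$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\Delta$.

*Step 1: Patches.* Suppose first that $N\ge18J_0\varphi$. Take $J=J_0\varphi$ partitions from Lemma 4. In each partition, keep merging two parts as long as their union has at most $18J$ vertices. Each partition then has at most $N/(9J)+1$ parts, so there are at most $N/6$ parts in total.

If instead $N<18J_0\varphi$, take $J=J_0$ copies of the partition with a single part. In both cases we obtain at most $\lfloor N/3\rfloor$ parts, each of size $O(\varphi)$. We call them *patches*.

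Divide the nodes arbitrarily into $\lfloor N/3\rfloor$ *groups* of three to five nodes. In each group, name three distinct nodes its *host*, its *relay* and its *collector*. Assign the patches to distinct hosts, and delete from each patch the members of its host's group.

Every vertex now lies in $J-1$ or $J$ patches. For every edge, at most $2\varepsilon J+2$ patches contain exactly one of its ends. The *rim* of a patch is the set of its vertices within distance $\rho$ of its complement.

*Step 2: The estimator.* Put $\alpha=\pi_k=1/c$, $W^{(k)}=I$ and $\nu=c_1+30D^2\mu J+1$. The partial states, the block-diagonal matrices $P^{(k)}$ and the diagonal matrices $F^{(k)}$ are as follows.

| Node | Coordinates held | Block of $P^{(k)}$ | Multiplier | Entry of $F^{(k)}$ |
|---|---|---|---|---|
| every node | those it measures | $c\nu I$ | $\nu$ | $0$ |
| host | those of its patch $U$ | $X[U,U]$ | in $[1/c,1]$ | $\mu$ |
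| relay | the unmeasured ones of its group | $c\mu I$ | $\mu$ | $1/c$ |
| collector | those measured by the rest of its group | $c\mu I$ | $\mu$ | $\nu$ |

The relay owns the unmeasured coordinates of its group, and the collector owns the measured ones. Each node listens to the owners it needs for coupling. In addition:

- a relay listens to the hosts whose patches meet its group;
- a collector listens to the other members of its group;
- a host listens to the collectors of the groups that meet its patch, and to the relays of the groups that meet its rim.

Thus $\sigma_k$ and $|\mathcal N_k|$ are $O(\varphi)$. Relays and collectors hold only coordinates of their own groups, and all their multipliers are at least $\mu$.

*Step 3: Out-degrees.* Each listener of node $k$ contributes at most $D$ to $q(k,\lambda)$.

A host owns nothing. Among its listeners, only the relay of the group containing a patch coordinate can hold that coordinate. Hence $q\le1$ on patches.

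A relay has two kinds of listeners. The first are members of groups within distance $\kappa$ of its group, and there are at most $25D$ of these. The second are hosts whose patches cut an edge within distance $\rho$ of its group, and there are at most $5D(2\varepsilon J+2)$ of these. At a relay, therefore,
$$q\mu\le(10D^2\varepsilon J+35D^2)\mu=\frac J{2c}+35D^2\mu.\tag{9}$$

A collector has at most $25D$ listeners of the first kind. Its other listeners are hosts whose patches come within distance $\kappa$ of its group, and there are at most $5DJ$ of these. So $q\le30D^2J$ at a collector.

Every remaining coordinate is sent only to the collector of its group.

*Step 4: Coordinates not measured at the node.* Let $\Xi_k'$ be the principal submatrix of $\Xi_k$ on the coordinates that node $k$ does not measure itself. We show that $\Xi'_k\le-\frac12I$.

Consider a fusion channel with multiplier $m$, entering a coordinate whose entry of $F^{(k)}$ is $f\le m$. It contributes $f^2/m-2f\le-f$ to the corresponding diagonal entry of $\Xi_k$.

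*Host.* Write $X_U=X[U,U]$ and $A_U=A[U,U]$. Let $E$ be the projection onto the coordinates of $U$ that are measured or lie in the rim. We have
$$X_UA_U=(XA)[U,U]-X[U,U^c]A[U^c,U].$$
The last product has norm at most $c\kappa$, and its nonzero rows and columns lie in the rim. By (8),
$$X_UA_U+A_U^\top X_U\le-4I+(c+2c\kappa)E\le-4I+\mu E.$$
All incoming multipliers are at least $\mu$, and every coordinate in the range of $E$ has a fusion channel. The fusion terms are thus at most $-\mu E$. The terms with $\alpha$, $W$ and $q$ sum to at most $3I$. The coupling term is at most $(c^2\kappa^2/\mu)I=\frac13I$. Hence $\Xi'_k\le-\frac23I$.

*Relay.* All terms other than the $q$-term and the fusion terms sum to at most $c_1I$. Each coordinate has at least $J-1$ fusion channels, all with multipliers at least $1/c$. By (9) and $J\ge J_0$,
$$\Xi_k'\le\Big(c_1+35D^2\mu+\frac J{2c}-\frac{J-1}c\Big)I\le-I.$$

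*Collector.* Each coordinate has exactly one fusion channel, from the node that measures it. Here we use that the patch of the group's host avoids the group. This channel has multiplier $\nu$, so
$$\Xi'_k\le(c_1+30D^2\mu J-\nu)I=-I.$$

*Step 5: Measured coordinates and disturbances.* The table and Step 3 give $\|P^{(k)}\|=O(\varphi)$ and $\|\Xi_k\|=O(\varphi^2)$. Put $G^{(k)}=\gamma^2C^{(k)\top}$. The terms with $G^{(k)}$ in (3) then sum to $-\gamma^2C^{(k)\top}C^{(k)}$. By Step 4 and completion of squares,
$$\Xi_k-\gamma^2C^{(k)\top}C^{(k)}\le-\tfrac14I\qquad\text{if }\gamma^2\ge4\|\Xi_k\|^2+\|\Xi_k\|+\tfrac14.$$
Inequality (3) follows for any $\omega>2\max_k\|P^{(k)}B^{(k)}\|$. This maximum is $O(\varphi^{3/2})$, so both $\gamma$ and $\omega$ can be taken to be $O(\varphi^2)$. ∎

The two theorems solve Problem 1 in the following sense.

**Corollary 1:** Let $\Gamma_n$ be graphs with degrees at most $\Delta$ whose sizes tend to infinity, and let $f_n\ge1$. The following statements are equivalent. The implied constants may depend on $h$ or $\kappa$.

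(a) For every $h\in(0,1]$, $\varphi_{\Gamma_n}(h)=O(f_n)$.

(b) For every $\kappa$, all plants in $\mathcal P(\Gamma_n,\kappa)$ admit solutions of (3) with local order $O(f_n)$ as $n\to\infty$.

(c) For every $\kappa$, all plants in $\mathcal P(\Gamma_n,\kappa)$ admit delay-independently stable estimators (2) with local order $O(f_n)$ as $n\to\infty$.

*Proof:* Theorem 2 gives (a)⇒(b), Lemma 1 gives (b)⇒(c), and Theorem 1 gives (c)⇒(a). ∎

**Remark 3:** For $f_n=1$, condition (a) is uniform local amenability, which is equivalent to property A [9], [10]. It holds for lattices of fixed dimension, and for trees and planar graphs of bounded degree [10], although the latter may grow exponentially. On these graphs, Theorem 2 makes the order, $\alpha$, $\gamma$ and $\omega$ independent of $N$.

On expanders with Cheeger constant at least $h$, we have $\varphi(h)>N/2$. Some estimator must then hold a fixed fraction of the whole state. Disjoint copies of an $m$-vertex expander give order $\Theta(m)$, so every intermediate growth rate occurs.

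**Remark 4:** Some restriction on the sensors is necessary. Consider the observable plant $\dot x=\mathrm ix$ with $x\in\mathbb C^2$, $y_1=x_1+x_2$ and $y_2=x_1-x_2$. Lemma 2 applies with $u^1=(1,-1)$ and $u^2=(1,1)$. Hence (3) is infeasible even if both nodes hold the full state.

## IV. Example

The plants in Theorem 1 have large subsystems, because they must fit an arbitrary graph. On random graphs, the same obstruction appears for simple oscillators with nearest-neighbor coupling.

Let $\Gamma$ be a random 8-regular graph. There is an $\varepsilon_0>0$ such that, with probability tending to one, every set $U$ of at most $\varepsilon_0N$ vertices has at least $5.75|U|$ neighbors outside $U$ [19, Section 4.6]. Fix such a graph.

Let $S$ be any skew-symmetric matrix with entries $\pm1$ on the edges and zeros elsewhere. Consider (4) with $M=S-I$, where subsystem $k$ consists of $p_k$ and $z_k$. Each subsystem has four real states and its own sensor.

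Let $0<|U|\le\varepsilon_0N$. The rows of $M$ indexed by $U$ have $9|U|$ nonzero entries, spread over at least $6.75|U|$ columns. At least $2\cdot6.75|U|-9|U|=4.5|U|$ of these columns contain exactly one such entry. So some row has at least five columns to itself.

By induction, the other rows annihilate a vector whose entries have modulus one. In the chosen row, the shared columns contribute a number of modulus at most four. Five or more complex numbers of modulus one can cancel any such number, so the chosen row can be satisfied as well.

Thus (∗) holds whenever all $\sigma_k\le\varepsilon_0N$. With perfect links, local order four suffices by Remark 2. Feasibility of (3) requires local order greater than $\varepsilon_0N$. In this example, the delays on a link can even be taken equal for all coordinates of the same subsystem.

## V. Conclusion

For uniformly detectable plants with bounded-range couplings and coordinate sensors, and with a freely chosen communication graph, the worst-case order required by the LMIs of [1] is governed by $\varphi_\Gamma$. The same quantity bounds from below the order of every delay-independently stable estimator of the form (2). No analysis that implies delay independence can therefore improve the growth rate in Corollary 1.

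Two questions remain. The values of $h$ associated with a given $\kappa$ differ between the two theorems, so the exact dependence on $\kappa$ is open. Also, the lower bound does not cover multipliers that couple different channels, or estimators that exchange linear combinations of coordinates. These are the natural candidates for scalable designs on expanding networks.
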